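# A Short Proof of the Convergence of Mean Shift with Analytic Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yamasaki and Tanaka proved that mean shift (MS)-type algorithms converge if the kernel is analytic with a convex, differentiable, strictly decreasing profile, the step-size factors are positive and bounded away from 2 from below, and the projections satisfy an angle condition. Their proof rests on the Łojasiewicz gradient inequality, which is usually derived from subanalytic geometry or resolution of singularities. We prove their theorem in full, quoting neither this inequality nor any abstract convergence theorem. Beyond calculus and basic algebra, we use only the theorems of Weierstrass and Newton–Puiseux on power series. The main step maximizes an auxiliary function, which turns a failure of the gradient inequality into a system of equations. Comparing the leading terms of two power series then gives a contradiction.

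**Index Terms**—Mode estimation, mean shift algorithm, subspace constrained mean shift algorithm, convergence, Łojasiewicz inequality

## 1 INTRODUCTION

The mean shift (MS) algorithm [1], [2], [3] searches for a mode of a kernel density estimate (KDE) by repeatedly moving a point to a weighted average of the samples. It is a standard tool in clustering and image analysis. Its conditional variant performs modal regression [4], and its subspace constrained variant estimates density ridges [5]. Following [6], we call these the MS-type algorithms.

It is easy to see that the density values along the iteration converge. Convergence of the iterates is harder. The argument in [3] has a gap, as noted in [7], where convergence was proved for KDEs with finitely many stationary points. Wang [8] recently established this finiteness for the Gaussian kernel, using Ax's functional transcendence theorem (see also [9]). That argument depends on the exponential form of the kernel.

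For general analytic kernels, convergence is the main theorem of Yamasaki and Tanaka [6, Theorem 2], which also permits overrelaxed and projected steps. They deduce it from a theorem of Absil, Mahony, and Andrews [10]. Their later work [11] treats the conventional MS algorithm with a larger class of kernels. Both proofs leave the main difficulty to the Łojasiewicz gradient inequality.

The proofs of that inequality known to us, for real analytic functions in arbitrary dimension, use the theory of semianalytic, subanalytic, or o-minimal sets [12], [13], [14], [15], or resolution of singularities [16]. In [14], for example, it comes after cell decomposition, the complement theorem, and quantifier elimination. Yoshizawa [17, Appendix A] presents proofs by Weierstrass preparation, resultants, and Puiseux series in dimensions at most three.

In this paper, we prove [6, Theorem 2] in every dimension with those classical tools alone (see Table 1). The subanalytic proofs have to describe sets defined by real *inequalities*, together with their projections. We avoid this by passing to maximizers of an auxiliary function. These points satisfy analytic *equations*, and equations can be projected by taking resultants. A proof that quotes the gradient inequality is of course shorter on the page. What we simplify is the complete argument, in which Lemma 1 and Proposition 1 replace the theory behind that quotation.

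**TABLE 1.** Convergence proofs and the results they quote.

| Proof | Setting | Quoted results |
|---|---|---|
| [7] with [8], [9] | Gaussian kernel, conventional steps | Real curve selection, Ax's theorem |
| [6] | Theorem 1 below | Convergence theorem of [10], based on the Łojasiewicz inequality |
| [11] | A class of subanalytic kernels, conventional steps | Abstract convergence theorems, Łojasiewicz inequality |
| This paper | Theorem 1 below | Weierstrass and Newton–Puiseux theorems |

Section 2 defines the algorithms, Section 3 gives the proof, and Section 4 concludes. The two quoted theorems are stated in the Appendix.

## 2 MEAN SHIFT-TYPE ALGORITHMS

### 2.1 Mean Shift Algorithm

Let $K(x)=k(\|x\|^2/2)$ be a nonnegative kernel on $\mathbb R^d$ with integral 1. Throughout, its profile $k$ is convex, differentiable, and strictly decreasing on $[0,\infty)$. Hence $k>0$, $g:=-k'>0$, and $k(u)\to0$ as $u\to\infty$. For samples $x_1,\dots,x_n\in\mathbb R^d$ and weights $w_i>0$, the KDE

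$$\hat p(x):=\sum_{i=1}^n w_iK(x-x_i)$$

is therefore positive and bounded, and it tends to 0 at infinity. Put $\omega_i(x):=w_i\,g(\|x-x_i\|^2/2)$ and $\omega:=\sum_i\omega_i>0$. The MS function is

$$m(x):=\frac{\sum_i\omega_i(x)(x_i-x)}{\omega(x)}=\frac{\nabla\hat p(x)}{\omega(x)},\tag{1}$$

and the conventional MS algorithm iterates $y_{t+1}=y_t+m(y_t)$.

### 2.2 Variants

We consider the mode estimate sequence

$$y_{t+1}=y_t+\epsilon_tU_tm(y_t),\qquad y_0\in\mathbb R^d,\tag{2}$$

where $\epsilon_t>0$ and $U_t=U_t^T=U_t^2$ is a symmetric projection. The conditional MS algorithm corresponds to a choice of the weights, the subspace constrained MS algorithm to a choice of $U_t$, and overrelaxation to $\epsilon_t>1$.

## 3 PROPERTIES AND CONVERGENCE

### 3.1 Properties of Analytic Functions

We first show that a convergent sequence of solutions of analytic equations can be replaced by a power series solution.

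**Definition 1 (Arc and order).** An *arc* through $z^*\in\mathbb R^r$ is a vector $z(s)\in\mathbb C[[s]]^r$ of formal power series with $z(0)=z^*$. The *order* of a series is the lowest exponent that has a nonzero coefficient. The zero series has order $\infty$.

If $F$ is analytic near $z^*$, substituting an arc into its Taylor series defines $F(z(s))\in\mathbb C[[s]]$. Substitution respects sums and products and obeys the chain rule. Arcs need not be real or convergent.

**Lemma 1.** *Assume that $z^{(j)}\to z^*$ in $\mathbb R^r$, with first coordinates $z_1^{(j)}\ne0$ and $z_1^*=0$. Let $I$ be the ideal of germs of real analytic functions at $z^*$ that vanish at $z^{(j)}$ for all large $j$. Then, there is an arc $z(s)$ through $z^*$ such that $z_1(s)\neq0$ and $F(z(s))=0$ for all $F\in I$.*

**Note.** This is a form of the classical complex curve selection lemma (see, e.g., [18]). We prove it by the usual method of elimination.

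*Proof:* Translate $z^*$ to 0 and use induction on $r$. If $I=\{0\}$, take $z(s)=(s,0,\dots,0)$. This covers $r=1$, since a nonzero analytic function of one variable has isolated zeros.

Otherwise, take $0\ne P\in I$. Since $z_1^{(j)}\ne0$, removing all factors $z_1$ from $P$ keeps it in $I$. So we may assume $P(0,z_2,\dots,z_r)\not\equiv0$ and, after a linear change of $z_2,\dots,z_r$, that $P(0,\dots,0,z_r)\not\equiv0$. By continuity, $P(0)=0$. Write $\tilde z=(z_1,\dots,z_{r-1})$. By Weierstrass preparation, after dividing by a unit, $P$ is a monic polynomial in $z_r$ with coefficients analytic in $\tilde z$, and $P(0,z_r)=z_r^\ell$ for some $\ell\ge1$.

Let $\tilde z(s)$ be the arc that the induction hypothesis provides for the sequence $\tilde z^{(j)}$. By the Newton–Puiseux theorem, after replacing $s$ with a power of $s$,

$$P(\tilde z(s),Z)=\prod_{i=1}^{\ell}\bigl(Z-\rho_i(s)\bigr),\qquad\rho_i\in\mathbb C[[s]].$$

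Setting $s=0$ gives $\rho_i(0)=0$. We show that one of the $\ell$ arcs $(\tilde z(s),\rho_i(s))$ has the required property.

Given $F\in I$, Weierstrass division yields $F=AP+B$, where $B\in I$ is a polynomial in $z_r$. Let $R(\tilde z)$ be the resultant of $P$ and $B$, that is, the product of the values of $B$ at the roots of $P$. It is a polynomial in the coefficients of $P$ and $B$, and hence is analytic. It vanishes at $\tilde z^{(j)}$ for large $j$, because $z_r^{(j)}$ is a common root. By the choice of $\tilde z(s)$,

$$0=R(\tilde z(s))=\prod_iB(\tilde z(s),\rho_i(s))=\prod_iF(\tilde z(s),\rho_i(s)).$$

Thus $I$ is the union of the $\ell$ linear subspaces $\{F\in I:F(\tilde z(s),\rho_i(s))=0\}$. A real vector space is not a finite union of proper subspaces, so one of them equals $I$. ∎

Next, we prove the gradient inequality in the form that the KDE requires.

**Proposition 1.** *Assume that $f:\mathbb R^d\to\mathbb R$ is analytic and that $S=\{0\le f\le c\}$ is compact for some $c>0$. Then, there is an integer $N\ge2$ such that*

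$$\|\nabla f(\xi)\|\ge f(\xi)^{1-1/N}\quad\text{whenever}\quad0<f(\xi)\le2^{-N}.\tag{3}$$

**Note.** The inequality is due to Łojasiewicz [12]. Examining points where the gradient is smallest on a level set is the talweg idea [15], [19], and comparing orders along an arc is standard [14]. Adjoining ratios as variables before complex curve selection appears in [20, Lemma 2.2], which proves $|f(z)|\le C\|z\|\|\nabla f(z)\|$ for holomorphic germs vanishing at 0. What we have not found elsewhere is the reduction of (3) to the system (5).

*Proof:* Suppose that (3) fails for every $N\ge2$, and put

$$q:=4f^2+\|\nabla f\|^2.$$

Take any $N\ge2$ with $2^{-N/2}\le c$, and let $\beta=2-2/N$. A point violating (3) lies in $S$ and satisfies $4f^2\le f^\beta$ and $\|\nabla f\|^2<f^\beta$. Hence the maximum of $2f^\beta-q$ over $S$ is positive. At a maximizer $\xi$, one has $4f^2\le q<2f^\beta$, which forces $0<f(\xi)<2^{-N/2}\le c$. So $\xi$ is interior to $S$, and

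$$\nabla q(\xi)=2\beta f(\xi)^{\beta-1}\nabla f(\xi).\tag{4}$$

Define

$$\lambda=f(\xi),\qquad\nu_i=\frac{(\partial_if(\xi))^2}{q(\xi)}\in[0,1],\qquad\sigma=\frac{q(\xi)}{2\beta f(\xi)^\beta}\in\Bigl(0,\frac1\beta\Bigr).$$

By (4), the point $(\lambda,\xi,\nu,\sigma)\in\mathbb R^{2d+2}$ solves the following analytic system, which does not involve $N$:

$$f(\xi)=\lambda,\qquad(\partial_if(\xi))^2=\nu_i\,q(\xi)\quad(1\le i\le d),\qquad\sigma\lambda\nabla q(\xi)=q(\xi)\nabla f(\xi).\tag{5}$$

As $N\to\infty$, these solutions stay bounded, $0<\lambda\to0$, and $\beta\to2$. A subsequence therefore converges to a point $(0,\xi^*,\nu^*,\sigma^*)$ with $0\le\sigma^*\le1/2$. Lemma 1 gives an arc $(\lambda(s),\xi(s),\nu(s),\sigma(s))$ through this point that solves (5) and has $\lambda(s)\ne0$.

Let $a$ be the order of $\lambda(s)$, so that $1\le a<\infty$, and let $b$ be the order of $Q(s):=q(\xi(s))$. By the middle equations of (5), each $\partial_if(\xi(s))$ has order at least $b/2$. By the first equation, $\lambda'=\sum_i\partial_if(\xi(s))\,\xi_i'$. Consequently,

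$$a-1\ge b/2,$$

and in particular $b$ is finite. Multiplying the $i$th component of the last equation of (5) by $\xi_i'$ and summing gives $\sigma\lambda Q'=Q\lambda'$. Comparing the coefficients of $s^{a+b-1}$, we obtain

$$a=\sigma^*b\le b/2\le a-1,$$

which is a contradiction. ∎

**Remark 1.** The variables $\nu_i$ are what allow us to use complex arcs, along which a sum of squares can cancel. For $f=\xi_1^2+\xi_2^2$, for instance, $q$ vanishes on the arc $(s,\sqrt{-1}\,s)$ although $\nabla f$ does not. The middle equations of (5) record the real bounds $(\partial_if)^2\le q$ in a form that passes to the arc.

### 3.2 Ascent Property of the Mean Shift Function

We need one estimate on a single step of the iteration.

**Lemma 2.** *Let $v=\epsilon\,Um(x)$, where $\epsilon>0$ and $U$ is a symmetric projection. Then,*

$$\hat p(x+v)-\hat p(x)\ge\Bigl(1-\frac\epsilon2\Bigr)\,v\cdot\nabla\hat p(x).$$

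**Note.** This is the convexity estimate of [3], in the form used in [6].

*Proof:* Since $k$ lies above its tangent lines,

$$\hat p(x+v)-\hat p(x)\ge\sum_i\omega_i(x)\Bigl(v\cdot(x_i-x)-\frac{\|v\|^2}2\Bigr)=\omega(x)\Bigl(v\cdot m(x)-\frac{\|v\|^2}2\Bigr).$$

From $U^TU=U$, one has $\|v\|^2=\epsilon\,v\cdot m(x)$. The claim follows from (1). ∎

### 3.3 Convergence of the Mode Estimate Sequence

**Theorem 1.** *Assume that the kernel $K$ is analytic, with a convex, differentiable, and strictly decreasing profile. Let $\{y_t\}$ be given by (2), with $\epsilon_t\in(0,2-\gamma]$ for a constant $\gamma\in(0,2)$. Assume further that one of the following holds:*

*(i) $U_tm(y_t)=0$ for all large $t$.*

*(ii) There is a constant $\delta\in(0,1]$ such that, whenever $m(y_t)\ne0$, one has $U_tm(y_t)\ne0$ and*

$$U_tm(y_t)\cdot m(y_t)\ge\delta\,\|U_tm(y_t)\|\,\|m(y_t)\|.\tag{6}$$

*Then, $\sum_t\|y_{t+1}-y_t\|<\infty$. In particular, $\{y_t\}$ converges to a single point.*

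**Note.** This is [6, Theorem 2], with the finite length of the path made explicit. The telescoping argument below is Łojasiewicz's, in the discrete form of [10].

*Proof:* In case (i), the sequence is eventually constant. In case (ii), put $v_t=y_{t+1}-y_t$ and $\zeta=\gamma\delta/2$. Lemma 2, (1), and (6) give

$$\hat p(y_{t+1})-\hat p(y_t)\ge\zeta\,\|v_t\|\,\|\nabla\hat p(y_t)\|\tag{7}$$

for all $t$. Hence $\hat p(y_t)$ is non-decreasing and has a finite limit $p^*>0$. Let $f=p^*-\hat p$ and $f_t=f(y_t)$, so that $f_t\downarrow0$. The set $\{0\le f\le p^*/2\}$ is compact, because $\hat p$ tends to 0 at infinity. Take $N$ from Proposition 1, and take $T$ with $f_T\le2^{-N}$.

Let $t\ge T$. If $v_t\ne0$, then $\nabla\hat p(y_t)\ne0$, so (7) gives $f_t>f_{t+1}\ge0$. Using the concavity of $u\mapsto u^{1/N}$, then (7) and (3), we get

$$N\bigl(f_t^{1/N}-f_{t+1}^{1/N}\bigr)\ge\frac{f_t-f_{t+1}}{f_t^{1-1/N}}\ge\zeta\|v_t\|.$$

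If $v_t=0$, the two outer expressions are both zero. Summing over $t\ge T$ yields

$$\sum_{t\ge T}\|v_t\|\le\frac N\zeta\,f_T^{1/N}<\infty.\qquad∎$$

**Remark 2.** Since (3) holds on a whole band of levels, the proof needs neither a prior bound on $\{y_t\}$ nor an argument confining it near an accumulation point. In [6], boundedness is taken from the proof of Corollary 1 there, which assumes a positive lower bound on $\epsilon_t$. The proof above applies directly to all $\epsilon_t\in(0,2-\gamma]$.

The following consequence includes [6, Corollary 2].

**Corollary 1.** *In case (ii) of Theorem 1, assume further that $\sum_t\epsilon_t=\infty$. Then, the limit of $\{y_t\}$ is a stationary point of $\hat p$.*

*Proof:* Since $U_tm\cdot m=\|U_tm\|^2$, condition (ii) gives $\|v_t\|\ge\delta\epsilon_t\|m(y_t)\|$. Also, $\omega\le g(0)\sum_iw_i$, because $g$ is non-increasing. Theorem 1 and (1) then imply $\sum_t\epsilon_t\|\nabla\hat p(y_t)\|<\infty$. The convergent sequence $\|\nabla\hat p(y_t)\|$ must therefore have limit 0. ∎

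## 4 CONCLUSIONS

We have proved the convergence theorem of [6] for MS-type algorithms with analytic kernels, under its original assumptions on the profile, the step sizes, and the projections. The proof consists of an elimination argument (Lemma 1), a maximization followed by a comparison of orders (Proposition 1), a convexity estimate (Lemma 2), and a telescoping sum (Theorem 1). It requires no subanalytic geometry, resolution of singularities, or finiteness of the set of stationary points. It gives no explicit value of $N$, and it does not treat the non-analytic kernels of [11].

## APPENDIX

The two classical theorems below are used only in Lemma 1.

**Weierstrass preparation and division** (see [18]). *Let $P(\tilde z,z_r)$ be a real analytic germ at $0\in\mathbb R^r$ such that $P(0,z_r)$ has finite order $\ell\ge1$. Then, $P$ is the product of an analytic germ that does not vanish at 0 and a monic polynomial of degree $\ell$ in $z_r$, whose other coefficients are analytic in $\tilde z$ and vanish at 0. Moreover, every real analytic germ $F$ at 0 can be written as $F=AP+B$, where $A$ is analytic and $B$ is a polynomial in $z_r$ of degree less than $\ell$ with coefficients analytic in $\tilde z$.*

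**Newton–Puiseux theorem** (see [21, Chapter 13]). *For every monic polynomial $W(s,Z)\in\mathbb C[[s]][Z]$, there is an integer $e\ge1$ such that $W(s^e,Z)$ is a product of factors $Z-\rho_i(s)$ with $\rho_i\in\mathbb C[[s]]$.*
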